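\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\e}{\bm{e}}
\newcommand{\ba}{\bm{a}}

\title{Strategic Filtering and Independent Sets:\\ Why Is Optimal Content Moderation Hard?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A content filter can keep users from bending their posts toward a harmful trend, but only by limiting what some of them may say. Ahmadi, Blum, Xu and Yao modeled this trade-off and showed that finding the best linear filter is NP-hard. Their proof passes from exact cover through a constrained feasible-subsystem problem. We give a half-page proof of the full theorem by one reduction from Maximum Independent Set. Adapting a known point configuration for halfspaces, we place one user at each vertex of a simplex and, at the midpoint of each edge of the graph, more users than the platform may restrict. The optimal value is then a fixed multiple of the independence number. The same argument gives hardness of approximation and applies to the unrelaxed objective.
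\end{abstract}

\section{Introduction}

Social media platforms reward posts that follow a trend, so users have a reason to publish something other than what they first meant to say. When the trend is harmful, a platform may install a filter to limit this drift. The filter has its own price, since every user it holds back loses some freedom of expression.

Users also adapt to the filter, and the platform must anticipate their responses. \citet{abxy} turned this into an optimization problem: remove as much \emph{social distortion} as possible while blocking the preferred posts of at most $K$ users. Their main computational theorem (Theorem~2 of their paper) says that the problem is NP-hard even for linear filters. This is the theorem we reprove. Their other theorem, a sample complexity bound obtained directly from classical uniform convergence, is not treated here.

\subsection{Our Results and Contributions}

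\noindent\textbf{A direct proof of hardness.}
We prove the theorem for every value of its slack parameter $\epsilon>0$ (Theorem~\ref{thm:main}). The only outside fact used is the NP-hardness of Maximum Independent Set. The only geometric fact is that a halfspace containing two points contains their midpoint.

\medskip\noindent\textbf{Further consequences.}
The reduction preserves the objective value up to scale, so it also rules out a $K^{1-\delta}$-approximation unless $\mathrm{P}=\mathrm{NP}$ (Proposition~\ref{prop:approx}). It applies as well to the problem without slack, with or without Euclidean normalization of the weights (Proposition~\ref{prop:unrelaxed}).

\subsection{Related Work}

\noindent\textbf{Strategic ML and content moderation.}
The model of \citet{abxy} builds on strategic classification \citep{hardt}, with a welfare objective in place of accuracy. Theirs is the only earlier proof of Theorem~\ref{thm:main} that we know. It first shows that, on suitable instances, an optimal filter has weight $1$ along the trend and offset $0$. This leaves a maximum feasible linear subsystem problem with mandatory constraints. That problem is then shown to be hard by encoding Exact 3-Set Cover in six families of equations and inequalities, following \citet{ak}.

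\medskip\noindent\textbf{Halfspaces with one-sided error.}
Finding a halfspace that contains many points of one class and none of another is hard to approximate \citep{ak,bb}. The argument closest to ours is that of \citet[Section~3.1]{gkkn}, who build on \citet[Theorem~10]{ak}. They encode vertices as basis vectors and edges as oppositely labeled midpoints, and observe that a halfspace avoiding the midpoints cuts off an independent set. We take the configuration and the observation from them. Enforcing a constraint by repeating it is also a standard device. Our contribution is to fit these ideas to the moderation problem, which has no labels and a quadratic objective. We prove every step and do not invoke the results of these papers.

\section{Problem Setting}

We recall the model of \citet{abxy}.

\medskip\noindent\textbf{User representation:}
There are $n$ users and a trend $\e\in\RR^d$. User $i$ has original content $\x_i\in\RR^d$ and manipulation cost $c_i>0$. Several users may have the same data, as they do in the reduction of \citet{abxy}.

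\medskip\noindent\textbf{Content moderator:}
A linear moderator is a function $f(\x)=\w^\top\x+b$. It accepts $\x$ if $f(\x)\le 0$ and rejects it otherwise.

\medskip\noindent\textbf{User's strategic response:}
Without moderation, user $i$ would publish her \emph{ideal point}
\[
\z_i'=\x_i+\frac{\e}{2c_i},
\]
which maximizes $\z^\top\e-c_i\|\z-\x_i\|_2^2$. We call her \emph{restricted} if $f(\z_i')>0$. In the model, a restricted user whose original content is accepted publishes the projection $\z_i^*$ of $\z_i'$ onto the hyperplane $\{f=0\}$.

\section{The Trade-off between Social Distortion and Freedom of Speech}

Distortion is the squared distance between original and published content. Suppose that $f(\x_i)\le 0<f(\z_i')$. The vectors $\z_i'-\x_i$ and $\z_i^*-\x_i$ differ only along $\w$, so the moderator lowers the distortion of user $i$ by
\begin{equation}\label{eq:saving}
\|\z_i'-\x_i\|_2^2-\|\z_i^*-\x_i\|_2^2
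=\frac{1}{\|\w\|_2^2}\left[\Big(\frac{\w^\top\e}{2c_i}\Big)^2-f(\x_i)^2\right].
\end{equation}
The platform wants a large total saving while restricting at most $K\in\mathbb{N}_+$ users. \citet{abxy} replace the factor $\|\w\|_2^{-2}$ by a box constraint on $\w$. They also introduce a slack $\epsilon>0$ and count a saving only when $f(\z_i')\ge\epsilon$. Their hardness theorem concerns the resulting optimization problem (OP):
\begin{equation}\label{op:eps}
\begin{array}{ll}
\text{find} & \displaystyle\arg\min_{\w,b}\ \sum_{i:\ \epsilon-\frac{\w^\top\e}{2c_i}\le\w^\top\x_i+b\le 0}
\left[(\w^\top\x_i+b)^2-\Big(\frac{\w^\top\e}{2c_i}\Big)^2\right]\\[5ex]
\text{subject to} & \displaystyle\sum_{i=1}^n\II\left[\w^\top\Big(\x_i+\frac{\e}{2c_i}\Big)+b\le 0\right]\ge n-K,\\[3ex]
& -1\le w_j\le 1\quad\text{for every coordinate } j.
\end{array}
\end{equation}
Thus a moderator is \emph{feasible} if $\|\w\|_\infty\le 1$ and it restricts at most $K$ users. After a change of sign, OP~\eqref{op:eps} asks for a feasible moderator that maximizes
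\begin{equation}\label{eq:M}
M_\epsilon(f)=\sum_{i:\ f(\x_i)\le 0,\ f(\z_i')\ge\epsilon}
\left[\Big(\frac{\w^\top\e}{2c_i}\Big)^2-f(\x_i)^2\right].
\end{equation}

\section{Computational Hardness of Optimal Linear Moderators}\label{sec:hard}

\subsection{Hardness for exact solutions}

\begin{theorem}[{\citealp[Theorem~2]{abxy}}]\label{thm:main}
For every $\epsilon>0$, it is NP-hard to find an optimal solution of OP~\eqref{op:eps}, given $\e$, $K$ and the dataset $\{(\x_i,c_i)\}_{i=1}^n$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm solves the problem in time polynomial in $(n,K,1/\epsilon)$, even when $d\le n+1$ and all costs and coordinates come from a finite set that depends only on $\lceil\epsilon\rceil$.
\end{theorem}

The reason is that only restricted users contribute to Eq.~\eqref{eq:M}, so the platform is choosing a set of users to restrict. A group of $K+1$ identical users can never be restricted. If such a group sits midway between two other users of the same cost, then those two cannot both be restricted. One group for each edge of a graph therefore forces the chosen set to be independent. Since this holds for every feasible moderator, we never need to determine the weights or the offset of an optimal one, and no intermediate problem arises. The complete proof is in Appendix~\ref{app:main}.

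\subsection{Hardness for approximate solutions and unrelaxed objectives}

The next two statements are not needed for Theorem~\ref{thm:main}. Both come from the same construction and are proved in Appendices~\ref{app:approx} and~\ref{app:unrelaxed}.

\begin{proposition}\label{prop:approx}
Fix $\epsilon>0$ and $\delta\in(0,1)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a feasible moderator whose value $M_\epsilon$ is at least the optimum divided by $K^{1-\delta}$.
\end{proposition}

The difficulty does not come from the slack or from the box constraint. Let $M_+(f)$ be the sum in Eq.~\eqref{eq:M} with $f(\z_i')\ge\epsilon$ replaced by $f(\z_i')>0$. By Eq.~\eqref{eq:saving}, the distortion actually removed is $DM(f)=M_+(f)/\|\w\|_2^2$.

\begin{proposition}\label{prop:unrelaxed}
The following problems are NP-hard:
\begin{enumerate}
\item maximizing $M_+$ over feasible moderators;
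\item maximizing $DM$ over linear moderators with $\w\neq\bm{0}$ that restrict at most $K$ users.
\end{enumerate}
\end{proposition}

\section{Conclusion}

Optimal linear moderation contains Maximum Independent Set as a special case: the free speech constraint enforces independence, and the distortion objective counts the chosen vertices. Our instances, like those of \citet{abxy}, have growing dimension and are chosen in the worst case. They do not limit what can be achieved with few features or under assumptions on the distribution of content.

\appendix

\section{Omitted Proofs in Section~\ref{sec:hard}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We reduce from the NP-hard problem of finding a maximum independent set in a graph \citep{karp}. Let $G=(V,E)$ have vertex set $V=\{1,\dots,p\}$ and independence number $\alpha$. Let $\ba_0,\dots,\ba_p$ be the standard basis of $\RR^{p+1}$, and put $t=\lceil\epsilon\rceil$. Set $\e=\ba_0$ and $K=p$, give every user the cost $1/(2t)$, and place
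\begin{itemize}
\item one user at $2t\ba_v$ for each vertex $v\in V$;
\item $K+1$ users at $t(\ba_u+\ba_v)$ for each edge $uv\in E$.
\end{itemize}
For every user, $\z_i'=\x_i+t\ba_0$ and $\w^\top\e/(2c_i)=tw_0$.

\medskip\noindent\textbf{From a moderator to an independent set.}
Let $f$ be feasible. The $K+1$ users of an edge are identical, so none of them is restricted. Hence the restricted users form a set $S_f\subseteq V$. This set is independent: if both ends of an edge were restricted, $f$ would be positive at their ideal points and so at the midpoint, which is the ideal point of that edge's users. Only restricted users contribute to Eq.~\eqref{eq:M}, and each contributes at most $(tw_0)^2\le t^2$. Therefore
\begin{equation}\label{eq:upper}
M_\epsilon(f)\le t^2|S_f|\le t^2\alpha.
\end{equation}

\noindent\textbf{From an independent set to a moderator.}
Let $S$ be an independent set of size $\alpha$. Take $b=0$, $w_0=1$, $w_v=0$ for $v\in S$, and $w_v=-1$ for $v\in V\setminus S$. Then $f(\z_i')=f(\x_i)+t$ for all $i$. Each user in $S$ has $f(\x_i)=0$ and $f(\z_i')=t\ge\epsilon$, so she contributes $t^2$. Every other user has $f(\x_i)\le -t$, because every edge has an end outside $S$. Such a user is not restricted and contributes nothing. Since $\alpha\le K$, this moderator is feasible, and $M_\epsilon(f)=t^2\alpha$.

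\medskip
It follows that every optimal $f$ attains equality throughout Eq.~\eqref{eq:upper}, so the users it restricts form a maximum independent set of $G$. The instance is built in polynomial time. It has $n=p+(p+1)|E|$, $K=p$ and $d=p+1\le n+1$, and its costs and coordinates lie in $\{0,1,t,2t,1/(2t)\}$. For fixed $\epsilon$, a running time polynomial in $(n,K,1/\epsilon)$ is therefore polynomial in $p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

\begin{proof}
\citet{zuck} proved that, for every $\delta>0$, it is NP-hard to approximate the maximum clique of a $p$-vertex graph within a factor $p^{1-\delta}$. By taking complements, the same holds for independent sets. On the instance above, the supposed algorithm returns a feasible $f$ with $M_\epsilon(f)\ge t^2\alpha/p^{1-\delta}$. By Eq.~\eqref{eq:upper}, the independent set $S_f$ then has size at least $\alpha/p^{1-\delta}$.
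\end{proof}

\subsection{Proof of Proposition~\ref{prop:unrelaxed}}\label{app:unrelaxed}

\begin{proof}
For the first problem, take $t=1$ in Appendix~\ref{app:main}. That proof uses two properties of the index set of the sum: it contains only restricted users, and it contains every user with $f(\x_i)=0$ and $f(\z_i')=t$. Both hold for $M_+$.

For the second problem, take $t=1$ and multiply every $\x_i$ by $p$, leaving $\e$, $K$ and the costs unchanged. Midpoints are preserved, so $S_f$ is again an independent set whenever $f$ restricts at most $K$ users. Each restricted user contributes at most $w_0^2/\|\w\|_2^2\le 1$ to $DM$, which gives
\[
DM(f)\le|S_f|\le\alpha.
\]
In the moderator built from a maximum independent set, replace each weight $-1$ by $-1/p$. All values $f(\x_i)$ and $f(\z_i')$ are as before, and $\|\w\|_2^2\le 1+1/p$. Hence
\[
DM(f)\ge\frac{\alpha}{1+1/p}=\alpha-\frac{\alpha}{p+1}>\alpha-1.
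\]
So the optimal value rounds up to $\alpha$, and an optimal moderator restricts a maximum independent set.
\end{proof}

\end{document}
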